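# Polynomial Threshold Functions Have a Polynomial Price of Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial threshold functions (PTFs) of constant degree can be learned in polynomial time under every distribution. Suppose that the target PTF is also robust to test time perturbations of radius $\delta$. How much of this radius must an efficient learner give up? Awasthi, Dutta and Vijayaraghavan showed that a factor $O(\sqrt{\log n})$ suffices in degree two, and asked about higher degrees and two-layer networks.

We show that the loss is $n^{\Theta(1)}$ for every fixed degree $d\ge 6$, assuming that noisy 3-XOR with $K^{1+a}$ equations in $K$ variables is hard for some $a>0$. The lower bound applies to every polynomial time learner, with arbitrary efficiently computable hypotheses that may be randomized and may abstain. Perturbations of $\ell_\infty$ radius $\delta/n^{\Omega(1)}$ make the hypothesis output the wrong label essentially as often as it is right on clean data. The same holds for two-layer ReLU networks, even if the hidden layer is given to the learner. Under the hardness of tensor PCA, both results hold for every $\ell_p$ norm with $2\le p\le\infty$.

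## 1 Introduction

Accurate classifiers can often be fooled by very small changes to their input [SZS+14]. One possible explanation is computational: a robust classifier may exist, and be determined by a few examples, and still be too hard to find [BLPR19]. There are cryptographic learning tasks for which this explanation is correct. It has been unclear whether it applies to the basic classes that we know how to learn.

Awasthi, Dutta and Vijayaraghavan [ADV19] made the question quantitative. Suppose that some member of a class labels the data correctly under all perturbations of radius $\delta$. The *price of robustness* is the least $\gamma$ for which a polynomial time learner can guarantee small error at radius $\delta/\gamma$. For $\ell_\infty$ perturbations in $\mathbb R^n$, they obtained $\gamma=1$ for halfspaces and $\gamma=O(\sqrt{\log n})$ for quadratic PTFs. Their first two open problems ask for robust learning algorithms for PTFs of higher degree and for two-layer networks.

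Hardness of finding adversarial examples does not settle these problems. A learner need not output a polynomial, or verify that anything is robust. It may smooth its hypothesis, search around the test point, or retrain after seeing that point. The usual methods for ruling out such *improper* learners do not apply either. They exhibit a distribution on which ordinary learning is hard, and for constant degree PTFs there is none.

**Our Contributions.**

**The Price of Robustness for PTFs.** Assume that noisy 3-XOR, also called sparse LPN, is hard with $K^{1+a}$ equations for some $a>0$. We prove that every polynomial time learner for degree-6 PTFs loses a factor $n^{c}$ in the $\ell_\infty$ radius, for a constant $c>0$ (Theorem 6.1). If the assumption holds in its full conjectured range, every $c<1/30$ is allowed. Randomized smoothing gives an upper bound of $\tilde O(\sqrt n)$, so the price is $n^{\Theta(1)}$ for every fixed degree $d\ge6$. Under the hardness of tensor PCA we get a polynomial lower bound in every $\ell_p$ norm with $p\ge2$. To our knowledge, these are the first such lower bounds against improper learners for PTFs.

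**Failure on Almost Every Input.** The theorem says that the success probability of the attack is at least the clean accuracy of the hypothesis, up to an arbitrarily small constant. A hypothesis with 99% accuracy can be made to output the opposite label on 98% of the inputs, even if it is allowed to reject suspicious ones. This remains true if the learner is given polylogarithmically many polynomials and told that the sum of some of them defines a perfectly robust classifier.

**Two-Layer Networks.** The same bound holds for ReLU networks with one hidden layer of polynomial width, even when that layer is known (Theorem 7.1). Without an adversary, this problem is a linear program.

**Techniques.** We construct a polynomial $Q$ and two computationally indistinguishable distributions. Under the first, $Q$ is positive on the whole $\delta$-ball around a typical sample. Under the second, every sample is very close to another point, which is distributed exactly as a sample of the opposite sign. The perturbation is therefore hidden *from both of its ends*. This matters because the classifier sees the perturbed point, and could otherwise use it to discover the attack.

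The polynomial is multilinear in a table of coefficients and five blocks of variables. The attack moves each block slightly in a secret direction, and the sign of $Q$ follows the majority of the five moves. Majority is constant within Hamming distance two of both unanimous inputs. Consequently, from either end, the secret appears only through parities of order at least three, which we can simulate from noisy 3-XOR equations. A boosting argument then turns any successful learner into a distinguisher.

**Paper Outline.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 constructs the two distributions, and Section 5 relates them to the hardness assumptions. Section 6 proves the lower bound for PTFs and Section 7 extends it to networks. Section 8 lists what remains open.

## 2 Related Work

The closest work is [ADV19]. Besides its algorithms, it states a polylogarithmic lower bound for learners that must output a quadratic PTF. We do not use that statement. (Its completeness step seems to us to need a bound on $-x^TAx$ as well as on $x^TAx$.) Halfspaces are robustly learnable in the realizable case for general perturbation sets with separation oracles [MGDS20], and are hard to learn properly with agnostic noise [DKM20]. If computation is unrestricted, finite VC dimension suffices for robust learning [MHS19]; see [Mon26, HS26] for the sample complexity.

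Bubeck, Lee, Price and Razenshteyn [BLPR19] and Degwekar, Nakkiran and Vaikuntanathan [DNV19] separate ordinary from robust learning under cryptographic assumptions; see also [GKKW19]. In these constructions the adversary erases an easy feature, and what is left is hard to learn in the ordinary sense. Our targets are easy to learn under every distribution, including the perturbed one. Goldwasser, Kim, Vaikuntanathan and Zamir [GKVZ22] show that a malicious trainer can plant undetectable adversarial examples. In our setting the defender controls the training.

Randomized smoothing [CRK19] converts accuracy under noise into robustness, and Ashtiani, Pathak and Urner [APU23] use perturbing and smoothing to obtain robust learners with a loss in radius. The known limits of smoothing, such as [KLGF20], concern that method only. For Euclidean perturbations and well-behaved marginals, efficient robust learners are given in [LV25, LMV26]. The latter paper also describes an announced $\tilde\Omega(\sqrt n)$ lower bound for correcting a classifier through queries. Our learner sees all relevant polynomials explicitly.

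We use several ideas from elsewhere. Our two distributions resemble the binding and equivocal modes of a commitment scheme [DN02]. Mixing a few robust features with many fragile ones follows Tsipras et al. [TSE+19]. Daniely [Dan16] used random XOR instances to prove hardness of improper learning. Our boosting lemma is a uniform version of the hard-core lemma for indistinguishability [Imp95, BHK09, MT10].

## 3 Model and Preliminaries

Fix $2\le p\le\infty$. A degree-$d$ PTF is the sign of a real polynomial of degree at most $d$. A *hypothesis* is a possibly randomized function $h:\mathbb R^n\to\{-1,+1,\bot\}$, where $\bot$ means abstention.

**Definition 3.1.** For a distribution $D$ on $\mathbb R^n\times\{\pm1\}$, let $\mathrm{acc}(h)=\Pr[h(x)=y]$ and

$$\mathrm{err}_r(h)=\mathop{\mathbb E}_{(x,y)\sim D}\ \sup_{\|z\|_p\le r}\Pr[h(x+z)\ne y],\qquad \mathrm{fool}_r(h)=\mathop{\mathbb E}_{(x,y)\sim D}\ \sup_{\|z\|_p\le r}\Pr[h(x+z)=-y].$$

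The inner probabilities are over the coins of $h$. We call $D$ *$\delta$-realizable* by a class if some member $f$ has $\mathrm{err}_\delta(f)=0$.

A *polynomial time learner* receives $n$, $\delta$ and polynomially many examples. It runs in randomized polynomial time and outputs a hypothesis that can be evaluated in polynomial time. The hypothesis may store the whole training set.

**Definition 3.2.** A class is *$\gamma$-approximately robustly learnable* if, for every fixed $\varepsilon>0$, some polynomial time learner achieves $\mathbb E[\mathrm{err}_{\delta/\gamma}(h)]\le\varepsilon$ on every $\delta$-realizable distribution.

This relaxes the definition in [ADV19], which also requires $h$ to belong to the class. For comparison with our lower bound, we record a standard consequence of smoothing [CRK19, APU23].

**Proposition 3.3.** For fixed $d$, degree-$d$ PTFs can be learned in polynomial time with $\mathbb E[\mathrm{err}_{\delta/\gamma}(h)]\le\varepsilon$ and $\gamma=O(\sqrt{n\log(n/\varepsilon)})$.

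*Proof.* Add $N(0,\sigma^2I)$ noise to each of $\mathrm{poly}(n/\varepsilon)$ training points, where $\sigma=\delta/(Cn^{1/p}\sqrt{\log(n/\varepsilon)})$. With high probability every noise vector has $\ell_p$ norm at most $\delta$, so linear programming finds a consistent PTF. By the VC bound, its expected error on noisy examples is at most $\varepsilon/8$. Outside an expected $\varepsilon/2$ fraction of clean points, it therefore errs on at most $1/4$ of the noise. A shift of Euclidean length $\sigma/4$ changes this probability by at most $1/8$. Output the majority over $O(\log(1/\varepsilon))$ noisy evaluations, and use $\|z\|_2\le n^{1/2-1/p}\|z\|_p$. ∎

Each of our lower bounds uses one of the following assumptions, with a parameter $a\in(0,1/2)$. An algorithm *distinguishes* two cases if it is correct with probability at least $2/3$ in each, for all large $K$. In both assumptions, $v\in\{\pm1\}^K$ is uniform and hidden.

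**Assumption 3.4 (noisy 3-XOR).** The input is $\lceil K^{1+a}\rceil$ independent uniform triples $(i,j,l)\in[K]^3$, each with a sign. In the *null* case the signs are uniform. In the *planted* case each sign is $v_iv_jv_l$, flipped independently with probability $\eta$. For some constant $\eta\in(0,1/2)$, no randomized polynomial time algorithm distinguishes the two cases.

**Assumption 3.5 (tensor PCA).** Let $W\in(\mathbb R^K)^{\otimes5}$ have independent standard Gaussian entries. No randomized polynomial time algorithm distinguishes $W$ (*null*) from $W+K^{-3/2+a/2}v^{\otimes5}$ (*planted*).

Both are conjectured for every $a<1/2$. The first goes back to [Fei02, Ale03, ABW10] and is supported by sum-of-squares lower bounds [Sch08]. In the second, the signal has Frobenius norm $K^{1+a/2}$, below the algorithmic threshold $K^{5/4}$ [MR14, KWB19]. Any one value $a>0$ is enough for a polynomial lower bound.

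**A Note on Precision.** Our data distributions have finite support, and we describe them with exact real numbers. Rounding coordinates and sampling probabilities to polynomially many bits changes all radii and probabilities by exponentially small amounts. We ignore these errors.

## 4 A Polynomial with Hidden Adversarial Examples

Let $k$ be large, and let $G$ be a list of $m$ tuples $e\in[k]^5$. Repeated tuples count as different entries. We work in one of two settings, with a bias parameter $\rho\le1$. Section 5 fixes the exact values of $m$ and $\rho$.

| Setting | Norm | List $G$ | $m$ | $\rho$ |
|---|---|---|---|---|
| sparse | $p=\infty$ | arbitrary | $k^{1+a-o(1)}$ | a positive constant |
| dense | $2\le p\le\infty$ | all of $[k]^5$ | $k^5$ | $k^{-2+a/2-o(1)}$ |

Put $\beta=C_0\sqrt{k/m}$ for a large absolute constant $C_0$, and let $q$ be the largest even integer with $\beta q^5\le\rho$. In both settings $q=k^{a/10-o(1)}$. Set

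$$\theta=2\pi/q,\qquad \omega=e^{\mathrm i\theta},\qquad \delta=\beta k^{1/p}/200 .$$

Let $\Omega$ be the group of $q$th roots of unity. For $g\in\mathbb C$ with $|g|\le1$, let $\nu(g)$ be the distribution on $\Omega$ that gives $\zeta$ probability $(1+\mathrm{Re}(\bar\zeta g))/q$. We use three immediate facts:

- $\nu(g)$ depends affinely on $g$.
- Its mean is $g/2$.
- If $Y\sim\nu(g)$ and $\zeta\in\Omega$, then $\zeta Y\sim\nu(\zeta g)$.

The following lemma is where majority of five enters. For $s\in\{\pm1\}^5$ and $S\subseteq[5]$, write $s_S=\prod_{j\in S}s_j$. Let $\mathcal S$ be the family of the 16 sets $S\subseteq[5]$ with $|S|\ge3$.

**Lemma 4.1.** There are complex numbers $c_S$ with $|c_S|\le\beta q^5/32$ such that $g(s)=\beta+\sum_{S\in\mathcal S}c_Ss_S$ satisfies

$$-\omega^{s_1+\dots+s_5}\,g(s)=g(-s)\qquad\text{for all }s\in\{\pm1\}^5. \tag{1}$$

*Proof.* For $B\subseteq[5]$ let $\omega_B(s)=\prod_{j\in B}\omega^{s_j}$. Since $\omega^{s_j}=\cos\theta+\mathrm i s_j\sin\theta$,

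$$s_S=(\mathrm i\sin\theta)^{-|S|}\sum_{B\subseteq S}(-\cos\theta)^{|S\setminus B|}\,\omega_B(s). \tag{2}$$

So the 32 functions $\omega_B$ form a basis. Hence there is a unique $g:\{\pm1\}^5\to\mathbb C$ with $\mathbb E_s[g(s)\omega_B(s)]=\beta M(B)$ for all $B$, where

$$M(B)=\begin{cases}(\cos\theta)^{|B|}&\text{if }|B|\le2,\\ -(\cos\theta)^{5-|B|}&\text{if }|B|\ge3.\end{cases}$$

By (2), its Fourier coefficients are

$$c_S=\beta(\mathrm i\sin\theta)^{-|S|}\sum_{B\subseteq S}(-\cos\theta)^{|S\setminus B|}M(B).$$

Thus $c_\emptyset=\beta$. For $|S|\in\{1,2\}$ the sum is $(\cos\theta-\cos\theta)^{|S|}=0$. For every $S$ we have $|c_S|\le\beta(2/\sin\theta)^5\le\beta q^5/32$, because $\sin\theta\ge4/q$.

Finally, let $\tilde g(s)=-\omega^{-(s_1+\dots+s_5)}g(-s)$. Substituting $-s$ for $s$ gives

$$\mathbb E[\tilde g\,\omega_B]=-\mathbb E[g\,\omega_{[5]\setminus B}]=-\beta M([5]\setminus B)=\beta M(B).$$

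By uniqueness $\tilde g=g$, which is (1). ∎

Note that $|g|\le\beta+\beta q^5/2\le1$, so the distributions $\nu(g(s))$ are defined.

For an array $u=(u_1,\dots,u_5)\in(\mathbb C^k)^5$ and $e\in G$, put $u[e]=(u_{1,e_1},\dots,u_{5,e_5})$ and $\chi_e(u)=\prod_j u_{j,e_j}$. Identify $\mathbb C$ with $\mathbb R^2$. We write points of $\mathbb R^{n_0}$, where $n_0=2m+10k$, as $\xi=(T,\beta u)$ with $T\in\mathbb C^G$. Define

$$Q(\xi)=\frac{2}{\beta m}\,\mathrm{Re}\sum_{e\in G}T_e\,\chi_e(u).$$

This is a real multilinear polynomial of degree 6 in the coordinates of $\xi$. For a sign $\sigma$, let $\sigma\star\xi=(\sigma T,\beta u)$. This map is a linear isometry, and $Q(\sigma\star\xi)=\sigma Q(\xi)$.

> **Figure 1: The null distribution $\mathcal N_G$ and the planted distribution $\mathcal P_G$.**
>
> 1. Draw $u\in(\Omega^k)^5$ and a secret $s\in(\{\pm1\}^k)^5$, uniformly and independently.
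> 2. Independently for each $e\in G$, draw $Y_e\sim\nu(\beta)$ in the null case, and $Y_e\sim\nu(g(s[e]))$ in the planted case.
> 3. Set $T_e=Y_e\,\overline{\chi_e(u)}$ and output $\xi=(T,\beta u)\in[-1,1]^{n_0}$.

Call $\xi$ *good* if $1/2\le Q(\xi+z)\le3/2$ whenever $\|z\|_p\le\delta$.

**Lemma 4.2 (null samples are robust).** A sample from $\mathcal N_G$ is good with probability at least $1-e^{-k}$.

*Proof.* Write $\xi+z=(T+\Delta,\ \beta\,u\circ w)$, where $\circ$ is the entrywise product. For $b\ge k$, a vector in $\mathbb R^{2b}$ of $\ell_p$ norm at most $\delta$ has Euclidean norm at most $\delta(2b)^{1/2-1/p}\le\beta\sqrt b/100$. Therefore

$$\|\Delta\|_2\le\beta\sqrt m/100,\qquad \|w_j-\mathbf 1\|_2\le\sqrt k/100\quad(j\in[5]).$$

In the sparse setting, every entry of $w$ is also within $1/100$ of $1$. Put $Z_e=Y_e-\beta/2$. Then

$$Q(\xi+z)=\frac1m\mathrm{Re}\sum_e\chi_e(w)+\frac2{\beta m}\mathrm{Re}\sum_e\Delta_e\chi_e(u)\chi_e(w)+\frac2{\beta m}\mathrm{Re}\sum_eZ_e\chi_e(w). \tag{3}$$

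The first term is within $1.01^5-1<0.06$ of $1$. In the sparse setting this holds for each $\chi_e(w)$. In the dense setting, the average of $\chi_e(w)$ is the product of the averages of $w_1,\dots,w_5$, each of which is within $1/100$ of $1$.

In both settings $\sum_e|\chi_e(w)|^2\le1.01^{10}m$. By Cauchy–Schwarz, the second term is at most $0.03$ in absolute value.

The $Z_e$ are independent and centered, with $|Z_e|\le2$. We claim that with probability at least $1-e^{-k}$,

$$\Big|\mathrm{Re}\sum_eZ_e\chi_e(w)\Big|\le C\sqrt{km}\quad\text{for all }w\text{ as above}, \tag{4}$$

where $C$ is an absolute constant.

In the sparse setting, let each entry of $w$ range over the square with corners $\pm2\pm2\mathrm i$. The sum is affine in each entry, so its absolute value is maximized at one of the $4^{5k}$ choices of corners. Hoeffding's inequality and a union bound give (4).

In the dense setting, fix unit vectors $w_1,\dots,w_5\in\mathbb C^k$. Then $\sum_e|\chi_e(w)|^2=1$, so the sum is subgaussian with constant variance. The unit sphere has a $1/10$-net of size at most $21^{2k}$, and the norm of a 5-linear form is at most twice its maximum on five such nets. A union bound shows that this norm is $O(\sqrt k)$. Multiplying by $\prod_j\|w_j\|_2\le1.06\sqrt m$ gives (4).

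If $C_0\ge8C$, the third term of (3) is at most $1/4$ in absolute value. The three errors add up to less than $1/2$. ∎

**Lemma 4.3 (planted samples can change sign).** There is a coupling $(\xi,\tilde\xi)$ with both marginals equal to $\mathcal P_G$ such that, with probability one,

$$\|\xi-(-1)\star\tilde\xi\|_p\le\beta\theta(10k)^{1/p}.$$

*Proof.* Generate $\xi=(T,\beta u)$ with secret $s$. Set $\tilde u_{j,i}=u_{j,i}\,\omega^{s_{j,i}}$ and $\tilde\xi=(-T,\beta\tilde u)$. Then $(-1)\star\tilde\xi=(T,\beta\tilde u)$ differs from $\xi$ in at most $10k$ real coordinates, by at most $\beta\theta$ in each.

It remains to find the law of $\tilde\xi$. Condition on $s$. The array $\tilde u$ is uniform and independent of $(Y_e)$. Moreover $-T_e=\tilde Y_e\,\overline{\chi_e(\tilde u)}$, where

$$\tilde Y_e=-\omega^{s_{1,e_1}+\dots+s_{5,e_5}}\,Y_e .$$

The multiplier lies in $\Omega$ because $q$ is even. By (1), the $\tilde Y_e$ are independent with laws $\nu(g(-s[e]))$. So $\tilde\xi$ is a planted sample with secret $-s$, and $-s$ is uniform. ∎

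## 5 From Noisy Parities to Hidden Adversarial Examples

We now show how to produce null or planted samples from an instance of either hard problem. Fix the parameters

$$t=\lceil\log^2k\rceil,\qquad L=t^3,\qquad \alpha=L^{-2},\qquad R=t\,\alpha^{-4}.$$

The numbers $t$, $L$, $1/\alpha$ and $R$ are all polylogarithmic in $k$.

A *null pair* is $(G,\xi)$ with $\xi\sim\mathcal N_G$, and a *planted pair* is $(G,\xi)$ with $\xi\sim\mathcal P_G$. In the sparse setting the entries of $G$ are drawn independently and uniformly. In the dense setting $G=[k]^5$.

**Proposition 5.1.** Let $k=\lfloor K/7\rfloor$. A polynomial time algorithm maps an instance of noisy 3-XOR (for the sparse setting) or of tensor PCA (for the dense setting) to two lists of $R$ pairs. Up to total variation distance $o(1)$:

- In the null case, each list consists of independent null pairs.
- In the planted case, for every fixed $v$, one of the two lists consists of independent planted pairs. Which list this is depends only on $v$.

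*Proof.* We go through an intermediate object. A *mixed system* consists of a list $G$, distributed as above, together with a set $S_e\in\mathcal S$ and a sign $b_e$ for each $e\in G$. The sets are uniform, and independent of each other and of $G$. Given $G$ and the sets, the signs are independent. They have mean $0$ in the null case, and mean $\rho\,s[e]_{S_e}$ in the planted case with secret $s$.

**From a mixed system to a pair.** Draw a fresh uniform $s'\in(\{\pm1\}^k)^5$ and multiply each $b_e$ by $s'[e]_{S_e}$. This preserves the null case and makes the planted secret uniform. Continue to call that secret $s$. Now draw

$$Y_e\sim\nu\big(\beta+16\,c_{S_e}b_e/\rho\big).$$

The argument has absolute value at most $\beta+\beta q^5/(2\rho)\le1$. Condition on $G$ and $s$, and average over $(S_e,b_e)$. Since $\nu$ is affine, $Y_e$ has law exactly $\nu(\beta)$ in the null case and $\nu(g(s[e]))$ in the planted case. The $Y_e$ are independent. Drawing $u$ and applying step 3 of Figure 1 gives the required pair.

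It remains to produce $R$ mixed systems that are independent given $v$. Split the variables into disjoint blocks $V_1,\dots,V_5,U,U'$ of size $k$, ignoring any that are left over. The secret is the restriction of $v$ to $V_1,\dots,V_5$.

**From noisy 3-XOR.** Sort the equations into bins of the following forms, discarding the others:

- *large* bins $V_i\times V_j\times V_l$ with $i<j<l$, and $U\times U'\times V_5$;
- *small* bins $V_i\times V_j\times\{x\}$ with $i<j$ and $x\in U\cup U'$.

To create one entry, choose $S\in\mathcal S$ uniformly and take unused equations as follows.

- If $S=\{i<j<l\}$, take one from $V_i\times V_j\times V_l$.
- If $S=\{i<j<i'<j'\}$, choose $x\in U$ uniformly. Take one from $V_i\times V_j\times\{x\}$ and one from $V_{i'}\times V_{j'}\times\{x\}$.
- If $S=[5]$, take one from $U\times U'\times V_5$, and let $x,x'$ be its first two variables. Then take one from $V_1\times V_2\times\{x\}$ and one from $V_3\times V_4\times\{x'\}$.

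Multiply the signs of the chosen equations. The variables from $U\cup U'$ cancel, leaving a noisy parity of one uniform variable from each $V_j$ with $j\in S$. Add independent noise so that the bias is $\rho=(1-2\eta)^3$ in all three cases. Complete the tuple $e$ with uniform indices for $j\notin S$. Then $e$ is uniform and independent of $S$.

Given the bin sizes, the equations in each bin are independent and uniformly located in it. We may thus view each bin as an initial segment of an infinite independent stream. With infinite streams, the entries are independent and have exactly the required law, in both the null and the planted case.

Let $m=\lfloor K^{1+a}/(4000R)\rfloor$, and create $Rm$ entries. By Chernoff bounds, with probability $1-o(1)$ every large bin holds at least $K^{1+a}/1000$ equations and every small bin holds at least $K^{1+a}/(1000k)$. Each entry uses a given bin at most once, and uses a given small bin with probability at most $1/k$. Another Chernoff bound shows that, with probability $1-o(1)$, no small bin is used more than $2Rm/k$ times. So no bin runs out. We output the resulting list twice.

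**From tensor PCA.** Let $A$ be the input, put $\mu=K^{-3/2+a/2}$, and fix $x_0\in U$. For each $S\in\mathcal S$ and each tuple $I\in\prod_{j\in S}V_j$, form

$$X_I=\begin{cases}A_I&\text{if }|S|=5,\\ A_{x_0,I}&\text{if }|S|=4,\\ k^{-1/2}\sum_{x\in U}A_{x,x,I}&\text{if }|S|=3.\end{cases}$$

These use disjoint entries of $A$, so given $v$ they are independent Gaussians of variance one. Let $v_I=\prod_{i\in I}v_i$. In the planted case their means are $\mu v_I$, $\mu v_{x_0}v_I$ and $\mu\sqrt k\,v_I$ respectively. In the null case the means are zero.

A sample of $N(\lambda,1)$ can be converted into $b$ independent samples of $N(\lambda/\sqrt b,1)$ without knowing $\lambda$. Append $b-1$ fresh standard Gaussians, and apply an orthogonal matrix whose first column is $\mathbf 1/\sqrt b$. This is the Gaussian cloning used in [BBH18].

Make $Rk$ copies of $X_I$ when $|S|\ge4$, and $Rk^2$ copies when $|S|=3$. All planted means now have magnitude $\mu/\sqrt{Rk}$. The signs of the copies therefore have bias

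$$\rho=\Pr\big[|N(0,1)|\le\mu/\sqrt{Rk}\big]=k^{-2+a/2-o(1)} .$$

For each of the $R$ systems and each $e\in[k]^5$, choose $S_e$ uniformly. Let $b_e$ be the sign of an unused copy of $X_I$, where $I$ is the restriction of $e$ to $S_e$. Each $X_I$ is needed at most $Rk^{5-|S|}$ times, so there are enough copies.

The first list uses these signs. The second negates those with $|S_e|=4$. The first is correct if $v_{x_0}=1$, the second is correct if $v_{x_0}=-1$, and both are correct in the null case. ∎

## 6 Computational Intractability of Improper Robust Learning

**Theorem 6.1.** Fix $\kappa>0$, and suppose that one of the following holds.

1. Assumption 3.4 holds for $a$, $\ p=\infty$, and $0<c<\dfrac{a}{10(1+a)}$.
2. Assumption 3.5 holds for $a$, $\ 2\le p\le\infty$, and $0<c<\dfrac{a}{50}$.

Then for every polynomial time learner and infinitely many $n$, there are $\delta>0$ and a distribution $D$ on $[-1,1]^n\times\{\pm1\}$ such that $D$ is $\delta$-realizable by degree-6 PTFs, while the learner's hypothesis satisfies

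$$\mathbb E\big[\mathrm{fool}_{\delta/n^c}(h)\big]\ \ge\ \mathbb E\big[\mathrm{acc}(h)\big]-\kappa .$$

This holds even if the learner is given $\mathrm{polylog}(n)$ polynomials of degree 6, with the promise that the sign of the sum of some subset of them has $\mathrm{err}_\delta=0$.

Since $\mathrm{acc}\ge1-\mathrm{err}_r$ and $\mathrm{fool}_r\le\mathrm{err}_r$, the expected robust error at radius $\delta/n^c$ is at least $(1-\kappa)/2$. Together with Proposition 3.3, this gives the following.

**Corollary 6.2.** Under either hypothesis of Theorem 6.1, for every fixed $d\ge6$, degree-$d$ PTFs are $\tilde O(\sqrt n)$-approximately robustly learnable but not $n^c$-approximately robustly learnable.

One difficulty remains before we can prove the theorem. Our assumptions allow null and planted samples to be told apart with inverse polynomial advantage, and a learner with many examples could exploit this. We will use the fact that the learner must succeed on *every* realizable distribution, including reweightings that remove such small differences.

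Call $(\mathcal N',\mathcal P')$ an *$\alpha$-reweighting* of $(\mathcal N,\mathcal P)$ if $\mathcal N'\le\mathcal N/(1-\alpha)$ and $\mathcal P'\le\mathcal P/(1-\alpha)$ as measures. The next lemma is proved in Appendix A.

**Lemma 6.3 (hard-core lemma).** Let $\mathcal N,\mathcal P$ be samplable in time $\mathrm{poly}(k)$, and let $\alpha,\tau\in[1/\mathrm{poly}(k),\,1/2]$. Let $B$ be a randomized polynomial time test with values in $[-1,1]$, which may draw samples from a pair $(\mathcal N',\mathcal P')$. Suppose that for every $\alpha$-reweighting,

$$\mathop{\mathbb E}_{\xi\sim\mathcal P'}B(\xi)-\mathop{\mathbb E}_{\xi\sim\mathcal N'}B(\xi)\ge\tau .$$

Then in time $\mathrm{poly}(k)$ one can construct a circuit $F$ with values in $[-1,1]$ such that, with probability at least $1-2^{-k}$, we have $\mathbb E_{\mathcal P}F-\mathbb E_{\mathcal N}F\ge\alpha^2/8$.

*Proof of Theorem 6.1.* Use the sparse setting in case 1 and the dense setting in case 2. Suppose that the conclusion fails for some learner. Then for all large $n$ and all $\delta$-realizable instances of the stated form,

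$$\mathbb E\big[\mathrm{acc}(h)-\mathrm{fool}_{\delta/n^c}(h)\big]>\kappa. \tag{5}$$

We may assume that the learner and its hypothesis obey their time bounds on all inputs.

Let $n=Ln_0$, and view a point of $\mathbb R^n$ as $L$ blocks $x_1,\dots,x_L\in\mathbb R^{n_0}$. Let $N=\mathrm{poly}(k)$ be the learner's sample size, and put $r=\beta\theta(10kL)^{1/p}$. Then

$$\frac\delta r=\frac{q}{400\pi(10L)^{1/p}}=k^{a/10-o(1)}.$$

We have $n=k^{1+a\pm o(1)}$ in case 1 and $n=k^{5+o(1)}$ in case 2. In both cases $r\le\delta/n^c$ for large $k$.

Fix any list $G$ allowed by the setting, and any $\alpha$-reweighting $(\mathcal N',\mathcal P')$ of $(\mathcal N_G,\mathcal P_G)$. Figure 2 defines an experiment for each source $\mathcal X\in\{\mathcal N',\mathcal P'\}$. Let $\mathrm{sc}(\mathcal X)$ be its expected score. All $o(1)$ terms below are uniform in $G$ and in the reweighting.

> **Figure 2: The experiment with source $\mathcal X$.**
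>
> 1. Choose a uniform set $H\subseteq[L]$ of size $t$.
> 2. To generate a *clean* example, draw a uniform label $y$. Independently for each $l\in[L]$, let $\sigma_l=y$ with probability $0.9$ and $\sigma_l=-y$ otherwise. Draw $\xi_l\sim\mathcal X$ if $l\in H$, and $\xi_l\sim\mathcal P'$ if $l\notin H$. Set $x_l=\sigma_l\star\xi_l$.
> 3. A *forged* example is generated in the same way, except that $x_l=(-\sigma_l)\star\xi_l$ for $l\notin H$.
> 4. Give the learner $\delta$, the polynomials $Q(x_1),\dots,Q(x_L)$, and $N$ clean examples. Let $h$ be its output.
> 5. Draw a fresh clean example $(x,y)$ and a fresh forged example $(x',y')$. The score is $\mathbf 1[h(x)=y]-\mathbf 1[h(x')=-y']$.

**Claim 6.4.** $\mathrm{sc}(\mathcal N')\ge\kappa-o(1)$.

*Proof.* Fix $H$. For a clean example, let $E$ be the event that $\xi_l$ is good for all $l\in H$ and that $\sigma_l=y$ for at least $0.8t$ indices $l\in H$. By Lemma 4.2 and Hoeffding's inequality,

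$$\Pr[\text{not }E]\le2te^{-k}+e^{-t/50}=k^{-\omega(1)}.$$

On $E$, every $z$ with $\|z\|_p\le\delta$ satisfies

$$y\sum_{l\in H}Q(x_l+z_l)\ \ge\ 0.8t\cdot\tfrac12-0.2t\cdot\tfrac32\ =\ \frac t{10}. \tag{6}$$

Let $D$ be the law of a clean example conditioned on $E$. By (6), $D$ is $\delta$-realizable by the PTF $\mathrm{sgn}\sum_{l\in H}Q(x_l)$, so (5) applies to it. Replacing polynomially many clean examples by samples from $D$ costs $o(1)$ in total variation.

Now attack a clean example as follows. For each $l\notin H$, draw $\tilde\xi_l$ from its conditional law given $\xi_l$ under the coupling of Lemma 4.3. Replace the block $\sigma_l\star\xi_l$ by $(-\sigma_l)\star\tilde\xi_l$. The total perturbation has norm at most $r$.

Since $\mathcal P'\le\mathcal P_G/(1-\alpha)$, the law of $\tilde\xi_l$ is also at most $\mathcal P_G/(1-\alpha)$. Both laws are within $\alpha$ of $\mathcal P_G$ in total variation, hence within $2\alpha$ of each other. The attacked example is therefore within $2\alpha L=o(1)$ of a forged example. It follows that

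$$\mathrm{sc}(\mathcal N')\ge\mathbb E\big[\mathrm{acc}(h)-\mathrm{fool}_r(h)\big]-o(1),$$

where the right side refers to training and testing on $D$. Apply (5). ∎

**Claim 6.5.** $|\mathrm{sc}(\mathcal P')|=o(1)$.

*Proof.* With this source the law of a clean example does not depend on $H$, so $h$ is independent of $H$. It suffices to show that a forged point with label $y'$, averaged over $H$, is close in distribution to a clean point with label $-y'$.

In both, the blocks are independent samples from $\mathcal P'$ with signs applied to them. So it is enough to compare the laws of the sign vectors. For the clean point, every sign equals $-y'$ with probability $0.9$. For the forged point, this probability is $0.9$ outside $H$ and $0.1$ inside $H$.

Let $H'$ be an independent copy of $H$. The chi-square divergence between the two laws satisfies

$$1+\chi^2=\mathbb E\Big(\tfrac{0.9^2}{0.1}+\tfrac{0.1^2}{0.9}\Big)^{|H\cap H'|}\le\mathbb E\sum_{I\subseteq H}8^{|I|}\,\mathbf 1[I\subseteq H']\le\Big(1+\frac{8t}L\Big)^t\le e^{8/t}.$$

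The total variation distance is at most $\sqrt{\chi^2}/2=o(1)$. ∎

**A weak test.** The experiment draws $J=t(N+2)$ samples from its source. Define $B(\xi)$ as follows. Choose $i\in[J]$ uniformly. Run the experiment using $\mathcal N'$ for the draws before the $i$th, $\xi$ for the $i$th, and $\mathcal P'$ for the later ones. Output the negative of the score. The hybrids telescope, so the two claims give

$$\mathbb E_{\mathcal P'}B-\mathbb E_{\mathcal N'}B=\frac{\mathrm{sc}(\mathcal N')-\mathrm{sc}(\mathcal P')}{J}\ge\frac\kappa{2J}.$$

This holds for every $\alpha$-reweighting. By Lemma 6.3, from any allowed $G$ we can construct in polynomial time a circuit $F_G$ with

$$\mathbb E_{\mathcal P_G}F_G-\mathbb E_{\mathcal N_G}F_G\ge\alpha^2/8,$$

except with probability $2^{-k}$. By sampling, we also compute an estimate $\hat\mu_G$ of $\mathbb E_{\mathcal N_G}F_G$ with error at most $\alpha^2/32$ and the same failure probability.

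**The distinguisher.** Apply Proposition 5.1 to an instance of the hard problem. For each of the two lists $(G_i,\xi_i)_{i\le R}$, compute

$$\frac1R\sum_{i=1}^R\big(F_{G_i}(\xi_i)-\hat\mu_{G_i}\big).$$

Answer "planted" if either value exceeds $\alpha^2/16$.

Condition on the lists $G_i$, the circuits and the estimates, and assume that the last two were constructed successfully. For independent null pairs the statistic has mean at most $\alpha^2/32$. For independent planted pairs it has mean at least $3\alpha^2/32$. By Hoeffding's inequality it falls on the wrong side of $\alpha^2/16$ with probability $e^{-\Omega(R\alpha^4)}=o(1)$. So the algorithm is correct with probability $1-o(1)$ in both cases, contradicting the assumption. ∎

**Remark 6.6.** The obstacle is purely computational. Given $Q$, there are at most $L^t$ candidate targets. Any candidate with no robust errors on $O((t\log L)/\varepsilon)$ examples has $\mathrm{err}_\delta\le\varepsilon$ with high probability. Thus an unbounded learner needs only polylogarithmically many examples and loses nothing in the radius.

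## 7 Robust Learning of Two Layer Neural Networks

A *hidden layer* is a list $(w_i,b_i)_{i\le W}$ with $w_i\in\mathbb R^n$ and $b_i\in\mathbb R$. It defines the class of networks

$$x\mapsto\mathrm{sgn}\sum_{i\le W}\lambda_i\max\{0,\langle w_i,x\rangle+b_i\},\qquad\lambda\in\mathbb R^W .$$

When the hidden layer is known, this class can be learned under every distribution by linear programming. Any hardness is therefore due to the robustness requirement alone.

**Theorem 7.1.** Theorem 6.1 holds, with the same exponent $c$, when degree-6 PTFs are replaced by the networks on a hidden layer of width $\mathrm{poly}(n)$ that is given to the learner.

*Proof.* The polynomial $Q$ is a sum of $32m$ multilinear monomials of degree 6, with coefficients $\pm2/(\beta^6m)$. We use the polarization identity

$$x_1\cdots x_6=\frac1{2^6\,6!}\sum_{\sigma\in\{\pm1\}^6}\sigma_1\cdots\sigma_6\,(\sigma_1x_1+\dots+\sigma_6x_6)^6 .$$

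On $[-2,2]^{n_0}$, each linear form here takes values in $[-12,12]$. Interpolating the sixth power linearly on $M$ equal pieces of this interval gives error $O(M^{-2})$. The interpolant is a combination of $M+1$ ReLU units, one of which is constant. Taking $M=O(\beta^{-3})$, we obtain a network $\tilde Q$ of width $O(m\beta^{-3})$ with $|\tilde Q-Q|\le1/20$ on $[-2,2]^{n_0}$.

Let the hidden layer consist of the units of $\tilde Q$, applied to each of the $L$ blocks. It can be computed from $G$ and does not depend on $H$. Since $\delta\le1$, all perturbed points lie in $[-2,2]^n$. By (6), the network $\sum_{l\in H}\tilde Q(x_l)$ has margin at least $t/20$ on every $\delta$-perturbation of a point in the support of $D$. So $D$ is $\delta$-realizable by this class.

Give the hidden layer to the learner in step 4 of Figure 2. The rest of the proof is unchanged. ∎

In particular, under either assumption, no polynomial time version of adversarial training can guarantee a subpolynomial loss for two-layer networks. This holds whatever attack it uses and whatever architecture it trains.

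## 8 Future Directions

We have not determined the exponent of the price. Under the full 3-XOR conjecture, it lies between $1/30$ and $1/2$ for $\ell_\infty$ and every fixed $d\ge6$. Much of the gap comes from storing a fresh table $T$ in every example.

Our construction also does not reach degrees three to five. It needs five blocks so that the Hamming balls of radius two around the two unanimous inputs are disjoint, and one more degree for the table.

Finally, the hard distributions are designed for the reduction, and the assumptions are average-case. It would be valuable to obtain the same conclusion from a worst-case assumption, and to identify broad conditions on the data that rule out perturbations hidden from both ends.

## A Proof of the Hard-Core Lemma

*Proof of Lemma 6.3.* Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. Let $\varphi(x)=-x+x_+^2/2$ for $x\le1$, and $\varphi(x)=-1/2$ for $x\ge1$. The derivative of $\varphi$ is 1-Lipschitz. Clipping $x$ to $[-1,1]$ increases neither $\varphi(x)$ nor $\varphi(-x)$. Define

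$$\Phi(F)=\mathbb E_{\mathcal P}\,\varphi(F)+\mathbb E_{\mathcal N}\,\varphi(-F).$$

Then $\Phi(0)=0$ and $\Phi\ge-1$. We start from $F=0$ and repeatedly decrease $\Phi$, keeping the values of $F$ in $[-1,1]$.

Given $F$, put $\pi_P=\mathbb E_{\mathcal P}[1-F_+]$ and $\pi_N=\mathbb E_{\mathcal N}[1-F_-]$. Estimate both to within $\alpha/4$, and stop if either estimate is below $1-3\alpha/4$.

Otherwise $\pi_P,\pi_N\ge1-\alpha$. Then

$$\mathcal P'=(1-F_+)\mathcal P/\pi_P,\qquad \mathcal N'=(1-F_-)\mathcal N/\pi_N$$

form an $\alpha$-reweighting, which we can sample by rejection. For a function $b$ with values in $[-1,1]$, let

$$\Gamma(b)=\pi_P\,\mathbb E_{\mathcal P'}b-\pi_N\,\mathbb E_{\mathcal N'}b .$$

The properties of $\varphi$ give, for every $\lambda>0$,

$$\Phi\big(\mathrm{clip}(F+\lambda b)\big)\le\Phi(F)-\lambda\Gamma(b)+\lambda^2. \tag{7}$$

Draw the coins of $B$ and the samples that it uses, and fix them. This gives a deterministic circuit $b$ whose size is a fixed polynomial, independent of the round. Its advantage $\mathbb E_{\mathcal P'}b-\mathbb E_{\mathcal N'}b$ is at most $2$ and has expectation at least $\tau$. So it is at least $\tau/2$ with probability at least $\tau/4$. For such a $b$,

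$$\Gamma(b)\ge\tau/4-|\pi_P-\pi_N| .$$

The constant functions satisfy $\Gamma(\pm1)=\pm(\pi_P-\pi_N)$. Hence one of $b$, $+1$ and $-1$ has $\Gamma\ge\tau/8$.

By drawing polynomially many candidates and estimating $\Gamma$ for each, we find a function $b$ with $\Gamma(b)\ge\tau/10$. Replace $F$ by $\mathrm{clip}(F+\tau b/20)$. By (7), $\Phi$ decreases by at least $\tau^2/400$.

There are therefore at most $400/\tau^2$ updates, and each adds a fixed polynomial to the size of $F$. Polynomially many samples per round make the total failure probability at most $2^{-k}$.

When the process stops, $\mathbb E_{\mathcal P}F_+\ge\alpha/2$ or $\mathbb E_{\mathcal N}F_-\ge\alpha/2$. Also

$$0\ge\Phi(F)=-\big(\mathbb E_{\mathcal P}F-\mathbb E_{\mathcal N}F\big)+\tfrac12\mathbb E_{\mathcal P}F_+^2+\tfrac12\mathbb E_{\mathcal N}F_-^2 .$$

Jensen's inequality now gives $\mathbb E_{\mathcal P}F-\mathbb E_{\mathcal N}F\ge\alpha^2/8$. ∎
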